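# Sparse Spike Trains of Uncoupled Neurons Approach the Shannon Exponent for Bandlimited Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient spike codes are usually computed by neurons that inhibit one another. We ask what can be achieved by $n$ uncoupled convolve-then-threshold neurons that together emit $R\le1$ spikes per Nyquist interval. The input is a stationary bandlimited Gaussian signal with a continuous positive spectrum. Spike times are read at the Nyquist resolution, and kernel length and decoding delay are unrestricted. By Shannon's bound, no encoder has mean square error below a constant times $(R/n)^{2R}$. We construct uncoupled neurons with a linearly decaying after-hyperpolarization, and a nonlinear decoder, with error at most $(R/n)^{2R/(1+28R)}$ up to logarithmic factors. The ratio of the two exponents tends to one as $R\to0$. We also prove that if the thresholds are held fixed, the error is at least a constant times $1/(1+2R\log(n/R))$ for all kernels and decoders. Finally, in a sparse limit with slowly refined time resolution, we determine the exact distortion-rate function of fixed-threshold ensembles and the aggregate spectrum of their optimal kernels.

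## 1 Introduction

Sensory pathways represent continuous signals by large populations of neurons, each of which fires rarely. Smith and Lewicki [1] modelled such a code as a sum of shifted kernels selected by matching pursuit. That algorithm subtracts each selected kernel from the signal before choosing the next, and neural versions of this step use lateral inhibition [2, 3]. The same subtraction drives the greedy sparse codes known to attain the Gaussian rate-distortion bound [4, 5]. Chattopadhyay and Banerjee [6] proposed a simpler encoder. Each neuron convolves the signal with its own kernel, fires at a threshold crossing, and is then inhibited only by its own after-hyperpolarization (ahp).

The perfect reconstruction theorem of [6] uses thresholds chosen for the signal, and it leaves open how well a fixed ensemble compresses. A sequel [7] reports about 20 dB on audio at one fifth of the Nyquist rate, competitive with sparse coding, but gives no optimality result. The reconstruction theorems for time encoding of bandlimited signals [8, 9] need spike rates above the Nyquist rate. There is reason to expect a large loss from removing the coupling, since independent thresholding of redundant measurements is known to use bits inefficiently [10].

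We answer this question for bandlimited Gaussian signals. Put $b=2R\log(n/R)$. Read at the Nyquist resolution, $n$ spike trains of total rate $R$ carry at most about $b/2$ nats per Nyquist interval. Up to constants depending on the spectrum, the least mean square error obeys the following bounds.

| Encoder | Least error |
|---|---|
| Arbitrary (Shannon's bound) | at least $e^{-b}$ |
| Uncoupled neurons with ahp | at most $(1+b)^4e^{-b/(1+28R)}$ |
| Uncoupled neurons with fixed thresholds | at least $1/(1+b)$ |

Thus lateral inhibition cannot improve the exponent to first order when $R\to0$ and $b\to\infty$. Self-inhibition, on the other hand, changes the error at fixed $R$ from at best $1/\log n$ to a power of $1/n$. To our knowledge neither statement was known.

The mechanism is as follows. If a kernel passes $k$ narrow bands, the phases of the bands drift against one another, and the potential is largest when they align. Under a slowly rising drive, the *first* threshold crossing occurs at an alignment, so one spike reports $k$ phases. The ahp suppresses the many later crossings, which a fixed threshold would have to pay for. We borrow the idea of a shared oscillatory drive from Hopfield [11], although here it is filtered out of the input itself. Recovery of a vector from phases uses a linearization of the kind studied by Jacques and Feuillen [12].

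Sections 2 and 3 describe coding and decoding. Section 4 treats neurons with an ahp, Section 5 treats fixed thresholds, and Section 6 identifies the optimal kernel spectrum in the latter case. Section 7 concludes.

## 2 Coding

Time is measured in Nyquist intervals and logarithms are natural. The input $X$ is a real, centred, stationary Gaussian process. Its spectral density $S$ is continuous and positive on $[-\frac12,\frac12]$ and zero elsewhere. Let $\xi$ be the whitened input, with spectral density $1$ on this band.

Neuron $j$ has a nonzero continuous kernel $K^j$ supported in a bounded interval $[0,T]$. Its potential is $V^j=K^j*X$. Neurons do not interact and receive no other input. We consider two firing rules.

An **ahp neuron** has the threshold of [6],
$$T^j(t)=C^j+(M^j-C^j)\Big(1-\frac{t-t_{\rm last}}{\delta_j}\Big)_+ , \tag{1}$$
where $t_{\rm last}$ is its latest spike time and $M^j>C^j$. It fires at the first $t\ge t_{\rm last}+1$ with $V^j(t)\ge T^j(t)$.

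The minimal gap is our only addition to the model, and any positive gap would do. It prevents spikes from accumulating when the unbounded Gaussian potential approaches $M^j$. In our construction it acts with arbitrarily small probability. Almost surely $V^j<C^j$ on arbitrarily early intervals of length $\delta_j+1$, by ergodicity and because $V^j$ has full support in the continuous functions on any bounded interval. After such an interval the neuron is at rest whatever its history. Its spike train is therefore a function of $X$ that commutes with shifts.

A **fixed-threshold neuron** fires at every upward crossing of a constant $C^j$.

An $(R,n)$ ensemble has at most $n$ neurons, whose mean firing rates sum to at most $R$. Throughout,
$$0<R\le1,\qquad n\ge3,\qquad b=2R\log(n/R).$$
The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 3 Decoding

The decoder sees the collection $Y$ of spike counts of every neuron in all bins $[k\tau,(k+1)\tau)$, where $1/\tau$ is an integer. The distortion is the least mean square error per Nyquist sample,
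$$D=\mathbb E\big(X(0)-\mathbb E[X(0)\mid Y]\big)^2 .$$
The sequence $\xi(k)-\mathbb E[\xi(k)\mid Y]$ is stationary and orthogonal to the estimates, so it has a spectral density $\mathcal E\le1$. Conditional expectation commutes with filtering, and hence
$$D=\int S(f)\,\mathcal E(f)\,df. \tag{2}$$

Let $D_{\rm ahp}(R,n,\tau)$ and $D_{\rm fix}(R,n,\tau)$ be the infima of $D$ over $(R,n)$ ensembles of the two kinds. Let $D_{\rm any}(R,n,\tau)$ be the infimum over all encoders that commute with integer shifts and emit $n$ spike trains of total rate at most $R$. This last class allows arbitrary interactions.

**Lemma 1 (Shannon's bound):** With $G=\exp\int_{-1/2}^{1/2}\log S$, we have $D_{\rm any}(R,n,\tau)\ge G\,\tau^{2R}e^{-b-4R}$.

**Proof:** A count of mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$. This function is increasing and concave, and is at most $2x-x\log x$ for $x\le1$. So the counts in a unit of time have entropy at most $H=R\log\frac{n}{R\tau}+2R$.

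Suppose each sample is estimated with error $D_\ell$ from the bins within distance $\ell$. Then $L$ consecutive samples are estimated from at most $(L+2\ell)H$ nats. Their differential entropy is at least $\frac L2\log(2\pi eG)$, so $\frac L2\log(G/D_\ell)\le(L+2\ell)H$. Let $L\to\infty$ and then $\ell\to\infty$. $\square$

**Lemma 2:** Let finitely many ideal potentials be obtained from $\xi$ by real filters with square integrable transfer functions. There are continuous, compactly supported kernels whose potentials converge to them in probability, in $C^1$ on every bounded interval. The variances of the potentials and of their derivatives also converge.

**Proof:** Divide each transfer function by $\sqrt S$, extend it by zero, and approximate its inverse Fourier transform in $L^2$ by continuous functions of compact support. The error processes are bandlimited, so the variances of all their derivatives tend to zero. Sobolev's inequality gives the $C^1$ convergence. $\square$

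A common integer delay makes such kernels causal without changing rates or distortion. We therefore ignore causality below.

## 4 Reconstruction Below the Nyquist Rate

**Sub-Nyquist Reconstruction Theorem:** For all $0<R\le1$ and $n\ge3$,
$$D_{\rm ahp}(R,n,1)\le c\,(\max S)\,(1+b)^4\exp\Big(-\frac{b}{1+28R}\Big).$$

By (2) it suffices to reconstruct $\xi$. We may assume that $b$ exceeds a large absolute constant. We describe the ensemble and then prove three lemmas.

**Parameters.** Put $\eta=1/b$ and $k=\lceil(1+2\eta)/R\rceil\ge2$. Let $B$ be the largest integer such that
$$\Delta:=2k^{22}B^{k+27}\le n/R=e^{b/(2R)}.$$
We have $1\le R(k+27)\le1+2\eta+28R$ and $R\log k\le c$. Hence
$$\frac{b}{2(1+28R)}-c\le\log B\le\frac b2 . \tag{3}$$
In particular $B$ exceeds any fixed power of $b$. Set
$$\Lambda=kB,\quad q=B^2,\quad m=\lceil2(1+\eta)q\rceil,\quad J_0=k\Lambda^{21}B^{k+1},\quad J=B^3J_0,$$
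so that $\Delta=2Jq$.

**Subbands.** Divide $[0,\frac12]$ into $J$ equal subbands with centres $f_\alpha=(\alpha+\frac12)/(2J)$, $0\le\alpha<J$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, their envelopes are
$$\zeta_\alpha(t)=(2J)^{-1/2}\int\xi(u)\operatorname{sinc}\Big(\frac{t-u}{2J}\Big)e^{-2\pi if_\alpha u}\,du .$$
These are independent stationary complex Gaussian processes. For each $t$, the vector
$$z_\alpha(t)=\big(\zeta_\alpha(t-2Js)\big)_{s=0}^{q-1}$$
has law $\mathcal{CN}(0,I_q)$. Given $a_1,\dots,a_m\in\mathbb C^q$, to be chosen later, put $y_{\alpha,\mu}(t)=\langle z_\alpha(t),a_\mu\rangle$. Inner products are linear in the first argument.

**Groups.** For $B\le p<B^3$, sector $p$ consists of the $J_0$ subbands starting at its *reference* subband $\alpha_0=pJ_0$. Put
$$d_1=0,\qquad d_l=k\Lambda^{21}B^{k-l}+l-1\quad(2\le l\le k).$$
Each multiple $g$ of $k$ in $[J_0B^{-2},J_0(1-B^{-2}))$ defines a *group* of subbands $\alpha_l=\alpha_0+g+d_l$, $1\le l\le k$. Since $d_2\le2J_0B^{-3}$, a group stays in its sector. The groups are disjoint because the $d_l$ are distinct modulo $k$. Together they use at least $(1-3B^{-2})J$ subbands.

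**Neurons.** Let $\Gamma(t)$ be the unit-variance complex envelope of a very narrow band of $\xi$ around the frequency $1/\Delta$. This band lies inside subband $0$, so $\Gamma$ is independent of all sectors. Define the drive
$$\chi(t)=2q\Lambda^{18}\operatorname{Re}\big(\Gamma(t)e^{2\pi it/\Delta}\big).$$
The ensemble has three kinds of neurons, with the following ideal potentials.

- One *clock neuron* has potential $\chi(t)$.
- Each sector has a *reference neuron* with potential $\chi(t)+\Lambda^6\operatorname{Re}\big(\zeta_{\alpha_0}(t)e^{2\pi if_{\alpha_0}t}\big)$.
- Each group has $m$ *coding neurons*. The $\mu$th has the reference potential of its sector plus $\sum_{l=1}^k\operatorname{Re}\big(y_{\alpha_l,\mu}(t)e^{2\pi if_{\alpha_l}t}\big)$.

All these potentials are outputs of time-invariant linear filters, which we approximate using Lemma 2. For each reference neuron we add $B-1$ copies, with its kernel delayed by $1/B,\dots,(B-1)/B$. Every neuron uses (1) with $C^j=0$, $\delta_j=0.7\Delta$ and a large $M^j=M$.

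**Lemma 3:** Fix a group and unit complex numbers $v_0,\dots,v_k$, and write $\epsilon_l(t)=e^{-2\pi if_{\alpha_l}t}$. Every interval of length $\ell_0=2J\Lambda^{-21}$ contains a time $t$ with $\epsilon_0(t)=v_0$ and $|\epsilon_l(t)-v_l|\le c/B$ for $1\le l\le k$.

**Proof:** This is the classical nested interval argument for lacunary frequencies. Put $\nu_0=f_{\alpha_0}$, $\nu_1=g/(2J)$, and $\nu_l=d_l/(2J)$ for $l\ge2$. Then $\nu_l/\nu_{l+1}\ge B/2$ for all $l$. Also $f_{\alpha_1}=\nu_0+\nu_1$, and $f_{\alpha_l}=\nu_0+\nu_1+\nu_l$ for $l\ge2$. So it suffices to prescribe each $\nu_lt$ modulo $1$, exactly for $l=0$ and within $4/B$ otherwise.

Start at the left endpoint. For $l=k,k-1,\dots,0$ in turn, advance by less than $1/\nu_l$ to give $\nu_lt$ its prescribed value. Later advances change $\nu_lt$ by at most $\sum_{j\ge1}(2/B)^j\le4/B$. The total advance is at most $2/\nu_k\le\ell_0$. $\square$

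Let $\chi_0$ be the sinusoid obtained from $\chi$ by freezing $\Gamma$ at $\Gamma(0)$. Its upward zero $t_0\in[0,\Delta)$ is uniformly distributed and independent of the sectors. Write $\operatorname{sgn}y=y/|y|$, with $\operatorname{sgn}0=1$.

**Lemma 4:** Suppose $|a_\mu|^2\le2$ for all $\mu$. The width of the clock band, the kernels and $M$ can be chosen so that the following hold.

(i) Each neuron has rate at most $(1+cB^{-2})/\Delta$.

(ii) On an event $\mathcal G$ of probability at least $1-cB^{-2}$, the decoder can compute from $Y$ both times $t^\circ\in\{\lfloor t_0\rfloor,\lfloor t_0\rfloor+\Delta\}$. For each of them it can also compute unit complex numbers $u_{\alpha,\mu}$ such that every coding neuron satisfies
$$\sum_{l=1}^k|y_l|\,|\operatorname{sgn}y_l-u_{\alpha_l,\mu}|^2\le cB^{-2}\Big(1+\sum_{l=1}^k|y_l|\Big),\qquad y_l:=y_{\alpha_l,\mu}(t^\circ). \tag{4}$$

**Proof:** Put $w=J\Lambda^{-9}$ and $I=[-5\Delta,5\Delta]$. Let $\mathcal G$ be the event that:

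- (a) $\Lambda^{-2}\le|\Gamma(0)|\le\Lambda$, $t_0\in[2w,\Delta-2w]$, and $t_0$ is at least $B^{-2}$ from every integer;
- (b) on $I$, every $y_{\alpha,\mu}$ and every reference envelope has modulus at most $\Lambda$ and derivative at most $\Lambda/J$ in modulus;
- (c) $|\zeta_{\alpha_0}(t^\circ)|\ge\Lambda^{-4}$ for every sector and both $t^\circ$;
- (d) on $I$, every actual potential has modulus at most $M/100$ and is within $1/J$ of the ideal potential with $\chi$ replaced by $\chi_0$.

Conditions (a) and (c) fail with probability at most $cB^{-2}$. In (b), each process has variance at most $2$ and bandwidth $O(1/J)$. By Sobolev's inequality and Gaussian concentration, it violates (b) on a given interval of length $J$ with probability at most $ce^{-\Lambda^2/c}$. There are at most $e^{c\Lambda}$ pairs of a process and an interval, so a union bound suffices. Condition (d) fails with arbitrarily small probability if we first narrow the clock band, then apply Lemma 2, and then increase $M$. Thus $\mathbb P(\mathcal G^c)\le cB^{-2}$.

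*Synchronization.* Work on $\mathcal G$ and consider an undelayed neuron with potential $V$. At distance $x$ from the nearest zero of $\chi_0$ we have $|\chi_0|\ge4\Lambda^{16}x/J$. Also $|V-\chi_0|\le3\Lambda^7$. So $V$ has the sign of $\chi_0$ except within $w$ of those zeros. Spikes in $I$ can therefore occur only in the zones
$$Z_j=[t_0+j\Delta-w,\ t_0+(j+\tfrac12)\Delta+w].$$
After a spike the threshold exceeds $M/100$ for time $0.69\Delta$, so each zone holds at most one spike.

The last spike before $Z_{-2}$ occurs by $t_0-2.5\Delta+w$. Its ahp has expired by $t_0-1.8\Delta+w$, when $V>0$. The neuron therefore fires in $Z_{-2}$ by that time. This ahp in turn expires by $t_0-1.1\Delta+w$, before $Z_{-1}$ begins. Inductively, for $j=-1,0,1$ the neuron enters $Z_j$ at rest and fires at the first zero of $V$ there, within $w$ of $t_0+j\Delta$.

Each neuron, including the delayed copies, thus fires exactly once in $[0,\Delta)$ and once in $[\Delta,2\Delta)$. Off $\mathcal G$, it fires at most twice in $[0,\Delta)$ if $|V|\le M/100$ on $I$, and never more than $\Delta+1$ times. Increasing $M$ gives (i). The clock neuron fires within $\Lambda^{-16}$ of $t_0$ and of $t_0+\Delta$, so by (a) its bins reveal both values of $t^\circ$.

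*Phases.* Fix $t^\circ$, and let $t^*$ be the corresponding spike of a coding neuron. Put $y_0=\Lambda^6\zeta_{\alpha_0}(t^\circ)$. On $[t^*-\ell_0,t^*]$ we have $V\le V(t^*)=0$. On that interval $\chi_0$ varies by at most $2\pi\Lambda^{19}\ell_0/J=4\pi\Lambda^{-2}$. The interval lies within $3w$ of $t^\circ$, so freezing the envelopes at $t^\circ$ changes the potential by at most $3w(\Lambda^7+k\Lambda)/J\le6\Lambda^{-2}$. The frozen terms are
$$\operatorname{Re}\big(y_l\overline{\epsilon_l(t)}\big)=|y_l|-\tfrac12|y_l|\,|\operatorname{sgn}y_l-\epsilon_l(t)|^2 .$$
Comparing $t^*$ with the time given by Lemma 3 for $v_l=\operatorname{sgn}y_l$, we obtain
$$\sum_{l=0}^k|y_l|\,|\operatorname{sgn}y_l-\epsilon_l(t^*)|^2\le cB^{-2}\Big(1+\sum_{l=1}^k|y_l|\Big). \tag{5}$$

The decoder knows only $\lfloor t^*\rfloor$, so it must still estimate $\epsilon_l(t^*)$. The right side of (5) is at most $cB^{-2}\Lambda^2$, and $|y_0|\ge\Lambda^2$. Hence $|\epsilon_0(t^*)-\operatorname{sgn}y_0|\le c/B$. The same argument gives the same bound at the spike $t^{\rm ref}$ of the reference neuron. The delayed copies reveal
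$$\sum_{j=0}^{B-1}\lfloor t^{\rm ref}+j/B\rfloor=\lfloor Bt^{\rm ref}\rfloor .$$
The decoder therefore knows $u_0=\epsilon_0(\lfloor Bt^{\rm ref}\rfloor/B)$, which is within $c/B$ of $\epsilon_0(t^*)$. Set
$$u_{\alpha_l,\mu}=u_0\,e^{-2\pi i(f_{\alpha_l}-f_{\alpha_0})\lfloor t^*\rfloor}.$$
Since $|f_{\alpha_l}-f_{\alpha_0}|\le B^{-3}$, this is within $c/B$ of $\epsilon_l(t^*)$. Now (5) gives (4). $\square$

**Import:** One spike reports $k$ phases to an average accuracy of order $1/B$. The interspike interval $\Delta$ is about $B^k$, so the spike costs about $k\log B$ nats. This is what the $k$ phases would cost if quantized directly.

The next lemma shows that slightly more than $2q$ phases stably determine a direction in $\mathbb C^q$. For unit complex numbers $u=(u_1,\dots,u_m)$ define
$$L_u(v)=\sum_{\mu=1}^m|\langle v,a_\mu\rangle|\,|\operatorname{sgn}\langle v,a_\mu\rangle-u_\mu|^2 .$$
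Let $\hat z(u)$ be a measurably chosen minimizer of $L_u$ on the compact set
$$\mathcal K=\{v:\ |v|^2=q,\ \max_\mu|\langle v,a_\mu\rangle|^2\le3\log m\},$$
with $\hat z(u)=0$ if $\mathcal K$ is empty.

**Lemma 5:** Let the $a_\mu$ be independent with law $\mathcal{CN}(0,I_q/q)$, and fix $z$ with $|z|^2=q$. With probability at least $1-c/q$, simultaneously for all $u$,
$$|\hat z(u)-z|^2\le c\,\eta^{-5/2}(\log m)\,L_u(z).$$

**Proof:** The numbers $y_\mu=\langle z,a_\mu\rangle$ are independent $\mathcal{CN}(0,1)$, so $z\in\mathcal K$ except with probability $m^{-2}$. Let $A=\{\mu:|y_\mu|^2\ge\eta/8\}$. Let $g_\mu$ be $\operatorname{sgn}y_\mu$ times the projection of $a_\mu$ on the complex orthogonal complement $z^\perp$. The $g_\mu$ are independent Gaussian vectors in $z^\perp$ with covariance $I/q$, and they are independent of the $y_\mu$. Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto the complement of the vector $(|y_\mu|)_{\mu\in A}$.

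Except with probability $ce^{-\eta^2q/c}\le c/q$, we have $|A|\ge(2+\eta)q$ and $\sum_A|y_\mu|^2\ge q$, and also, for all $h\in z^\perp$,
$$\big|\Pi(\operatorname{Im}\langle h,g_\mu\rangle)_{\mu\in A}\big|\ge\frac{\eta}{10}|h|,\qquad\sum_{\mu\in A}|\langle h,g_\mu\rangle|^2\le c|h|^2 . \tag{6}$$
The first two claims are binomial and chi-square tail bounds. For (6), recall that the singular values of an $N\times d$ standard Gaussian matrix with $N\ge d$ lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [13]. Given the $y_\mu$, the first map in (6) is a real Gaussian matrix of size $(|A|-1)\times(2q-2)$ with entries of variance $1/(2q)$. For the second bound, treat real and imaginary parts separately.

Write $\hat z=\lambda z+h$ with $\lambda\in\mathbb C$ and $h\in z^\perp$, and put $y'_\mu=\langle\hat z,a_\mu\rangle$. Multiplying $y_\mu'$ by $\overline{\operatorname{sgn}y_\mu}$ gives
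$$\lambda|y_\mu|+\langle h,g_\mu\rangle=|y'_\mu|+\varepsilon_\mu,\qquad|\varepsilon_\mu|=|y'_\mu|\,|\operatorname{sgn}y'_\mu-\operatorname{sgn}y_\mu| . \tag{7}$$
Insert $u_\mu$ between the two signs. Using $|y_\mu'|^2\le3\log m$, the definition of $A$, and $L_u(\hat z)\le L_u(z)$, we get
$$E:=\sum_A|\varepsilon_\mu|^2\le2\sqrt{3\log m}\,L_u(\hat z)+6(\log m)\sqrt{8/\eta}\,L_u(z)\le c\,\eta^{-1/2}(\log m)L_u(z).$$

Take imaginary parts in (7) and apply $\Pi$. By (6), $|h|\le10\sqrt E/\eta$. Equation (7) also gives
$$\operatorname{dist}(\lambda,\mathbb R_+)\,|y_\mu|\le|\varepsilon_\mu|+|\langle h,g_\mu\rangle|,$$
so $q\operatorname{dist}(\lambda,\mathbb R_+)^2\le cE/\eta^2$. Thus $\hat z$ is within $c\sqrt E/\eta$ of the ray $\mathbb R_+z$. As $|\hat z|=|z|$, its distance from $z$ is at most twice that. $\square$

**Proof of the Theorem:** The number of neurons is at most
$$Jm/k+B^4+1\le(1+\eta+2B^{-2})\Delta/k\le R\Delta\le n.$$
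By Lemma 4(i), their total rate is at most $(1+2\eta)/k\le R$.

For each $t^\circ$ and each subband in a group, $z_\alpha=z_\alpha(t^\circ)$ is standard Gaussian, because $t^\circ$ is independent of the sectors. Put $z^\circ_\alpha=\sqrt q\,z_\alpha/|z_\alpha|$. Then $\mathbb E|z_\alpha-z_\alpha^\circ|^2\le\operatorname{Var}(|z_\alpha|^2)/q=1$.

The decoder computes $\hat z_\alpha=\hat z\big((u_{\alpha,\mu})_\mu\big)$. Call $\alpha$ bad if $|z_\alpha|<\sqrt q/2$ or if the conclusion of Lemma 5 fails for $z_\alpha^\circ$. For all other $\alpha$ we have $L_u(z^\circ_\alpha)\le2L_u(z_\alpha)$. Summing (4) over the coding neurons and using $\log m\le cb$, we find on $\mathcal G$ that
$$\sum_\alpha|\hat z_\alpha-z^\circ_\alpha|^2\le cb^4B^{-2}\sum_{\alpha,\mu}\big(1+|\langle z_\alpha,a_\mu\rangle|\big)+4q\,\#\{\text{bad }\alpha\}. \tag{8}$$
The right side depends only on the $z_\alpha$ and the $a_\mu$. For random $a_\mu$ as in Lemma 5, its mean is at most $cb^4B^{-2}\Delta$. With probability at least $\frac12$, all $|a_\mu|^2\le2$. We can therefore fix vectors $a_\mu$ with this property for which the conditional mean is at most twice as large, and then apply Lemma 4.

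It remains to pass from coefficients to samples. Put
$$\phi_{\alpha,s}(t)=(2J)^{-1/2}\operatorname{sinc}\Big(\frac{t-t^\circ+2Js}{2J}\Big)e^{2\pi if_\alpha t},\qquad0\le s<q .$$
By the sampling theorem, the functions $\sqrt2\operatorname{Re}\phi_{\alpha,s}$ and $\sqrt2\operatorname{Im}\phi_{\alpha,s}$ are orthonormal in $\ell^2(\mathbb Z)$. The projection of the white sequence $\xi$ on their span is $2\operatorname{Re}\sum z_{\alpha,s}\phi_{\alpha,s}$. The energy of $\phi_{\alpha,s}$ outside the block $(t^\circ-\Delta,t^\circ]$ is at most $c/(1+s)+c/(q-s)$. So the expected squared error of the projection on the block is
$$\Delta-2\sum_{\alpha,s}\|\phi_{\alpha,s}\|^2_{\rm block}\le c\Delta\Big(B^{-2}+\frac{\log q}{q}\Big).$$

The two blocks cover $\{0,\dots,\Delta-1\}$. On this set define $\xi^\circ$ blockwise by replacing $z_\alpha$ with $z_\alpha^\circ$ in the projection. Then $\mathbb E\|\xi-\xi^\circ\|^2\le cbB^{-2}\Delta$. The decoder forms $\hat\xi$ in the same way from the $\hat z_\alpha$. It outputs zero if the spikes do not have the pattern found in Lemma 4.

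Both $\xi^\circ$ and $\hat\xi$ always have energy at most $2\Delta$. So $\mathcal G^c$ contributes at most $cB^{-2}\Delta$ to $\mathbb E\|\xi^\circ-\hat\xi\|^2$, while (8) controls the contribution of $\mathcal G$. Altogether $\mathbb E\|\xi-\hat\xi\|^2\le cb^4B^{-2}\Delta$. The least error is the same at each of the $\Delta$ sample times, so $\int\mathcal E\le cb^4B^{-2}$. Now apply (2) and (3). $\square$

**Import:** Together with Lemma 1, the theorem gives
$$\frac{\log D_{\rm ahp}(R,n,1)}{\log D_{\rm any}(R,n,1)}\longrightarrow1\qquad\text{as }R\to0\text{ and }b\to\infty .$$
It also shows that the spike rate alone is no obstacle to perfect reconstruction. Combine ensembles of rates $R/2,R/4,\dots$ whose distortions tend to zero. The resulting countably infinite ensemble has total rate at most $R$ and determines $X$ almost surely.

## 5 Reconstruction with Fixed Thresholds

We now remove the ahp. For $b_*>0$ define
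$$D^*(b_*)=\min\Big\{\int\frac{S}{1+\omega}\ :\ \omega\ge0,\ \int\omega\le b_*\Big\}.$$
Pointwise minimization of $S/(1+\omega)+\theta\omega$ shows that the minimizer is
$$\omega^*=\big(\sqrt{S/\theta}-1\big)_+,\qquad\text{where $\theta$ is fixed by }\int\omega^*=b_* . \tag{9}$$
By the *sparse limit* we mean any sequence of parameters with
$$R\to0,\qquad b\to b_*\in(0,\infty),\qquad\tau\to0,\qquad R\log(1/\tau)\to0 .$$

**Fixed Threshold Theorem:**

(i) For all $0<R\le1$, $n\ge3$ and $\tau$,
$$D_{\rm fix}(R,n,\tau)\ge\frac{c\,\tau^{4R}\min S}{1+b}.$$

(ii) In the sparse limit, $D_{\rm fix}(R,n,\tau)\to D^*(b_*)$. For $S\equiv1$ the limit is $1/(1+b_*)$.

The proof uses three lemmas. Scale each potential and its threshold so that the potential has variance one. Let $u_j$ be its spectral density, $C_j$ its threshold, and $\lambda_j^2\le\pi^2$ the variance of its derivative.

We use Rice's formula [14] in the following form. If $F(t)$ is a polynomial in finitely many Gaussian variables that are jointly Gaussian with $V$ and continuous in $t$, then the sum of $F$ over upcrossings has intensity
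$$\varphi(C)\,\mathbb E[F(t)V'(t)_+\mid V(t)=C],$$
where $\varphi$ is the standard normal density. We also use its two-point version, written out in Lemma 8. In particular, neuron $j$ has rate $r_j=\frac{\lambda_j}{2\pi}e^{-C_j^2/2}$.

Define the *ensemble spectrum*
$$W(f)=\sum_jr_jC_j^2\,u_j(f).$$
We have $C_j^2\le2\log(1/r_j)$, and $x\log(n/x)$ increases on $(0,1]$. Jensen's inequality therefore gives
$$\int W=\sum_jr_jC_j^2\le b. \tag{10}$$

**Lemma 6:** Let $V=V_0+V_1$ have variance one, where $V_0$ and $V_1$ are independent, centred, stationary Gaussian processes bandlimited to $[-\frac12,\frac12]$. Suppose $V_1$ has variance $s^2<1$ and spectrum in $|f|\ge1/(2P)$, with $P\ge2$. Let $N$ count the upcrossings of $C$ in one bin, and let $r$ be their rate. Then
$$H(N\mid V_0)\le r\tau\Big(\frac{s^2C^2}{2}+\log\frac{54P(1+s|C|)}{\tau}\Big).$$

**Proof:** The case $s=0$ is trivial. Otherwise put
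$$\psi(x)=e^{-(C-x)^2/(2s^2)},\qquad a=\frac{\tau}{6P(1+s|C|)},\qquad Q=a\max_{t\in\rm bin}\psi(V_0(t)).$$
Gaussian integration gives
$$\mathbb E\psi(V_0(t))=se^{-C^2/2},\qquad\mathbb E|\psi'(V_0(t))|\le(1+s|C|)e^{-C^2/2}.$$
Let $\lambda^2=\operatorname{Var}V'(t)$. The variable $V_0'(t)$ is independent of $V_0(t)$ and has variance at most $\lambda^2$. The spectral hypothesis gives $s\le P\lambda/\pi$. Bounding the maximum by the initial value plus the total variation, we get
$$\mathbb EQ\le a\,e^{-C^2/2}\big(s+\tau\lambda(1+s|C|)\big)\le a\,r\big(2P+2\pi(1+s|C|)\big)\le r\tau .$$

Entropy is at most cross-entropy against any law. Using the geometric law of mean $Q\le1$ gives
$$H(N\mid V_0)\le\mathbb EQ+\mathbb E[N\log(2/Q)].$$
At each spike $t_i$ in the bin we have $C-V_0(t_i)=V_1(t_i)$, so
$$\log(2/Q)\le\log(2/a)+\frac{V_1(t_i)^2}{2s^2}.$$
Since $V'(t)$ is independent of $(V(t),V_1(t))$, Rice's formula gives
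$$\mathbb E\sum_iV_1(t_i)^2=r\tau\big(s^4C^2+s^2(1-s^2)\big).$$
The lemma follows because $12e^{3/2}<54$. $\square$

For an integer $P\ge2$, let $I_\beta=\{\frac{\beta-1}{2P}\le|f|<\frac\beta{2P}\}$, $1\le\beta\le P$. Let $\mathcal E_\beta$ and $W_\beta$ be the averages of $\mathcal E$ and $W$ over $I_\beta$.

**Lemma 7:** For every fixed-threshold $(R,n)$ ensemble, $2\le\beta\le P$ and $0<\sigma<1$,
$$\log\Big(1+\sigma^2\big(\mathcal E_\beta^{-1}-1\big)\Big)\le\sigma^2W_\beta+2PR\log\frac{54P(1+\sigma\sqrt{b/R})}{\tau}. \tag{11}$$

**Proof:** We give the decoder a noisy copy of the signal and measure what the spikes add. Let $\xi^\beta$ be the component of $\xi$ in $I_\beta$, let $\tilde\xi^\beta$ be an independent copy, and put $\rho=\sqrt{1-\sigma^2}$. The side information is
$$Z=\big(\xi-\xi^\beta,\ \rho\xi^\beta+\sigma\tilde\xi^\beta\big).$$
The residual $\xi-\mathbb E[\xi\mid Z]$ is independent of $Z$ and has spectral density $\sigma^2\mathbf 1_{I_\beta}$. So Lemma 6 applies to neuron $j$ with $V_0=\mathbb E[V^j\mid Z]$ and $s_j^2=\sigma^2\int_{I_\beta}u_j$. Sum over neurons and bins, and use Jensen's inequality and (10). The counts in a unit of time have entropy given $Z$ at most
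$$H=\frac{\sigma^2W_\beta}{2P}+R\log\frac{54P(1+\sigma\sqrt{b/R})}{\tau}.$$

The variables $x_k=\sqrt P\,\xi^\beta(kP)$ are independent standard Gaussians. Given $Z$, they are independent Gaussians of variance $\sigma^2$. Let $e_\ell$ be the least error in estimating $x_k$ from the bins within distance $\ell$ of $kP$, so that $e_\ell\downarrow\mathcal E_\beta$. A linear correction using the noisy copy of $x_k$ reduces this error to $(e_\ell^{-1}+\rho^2/\sigma^2)^{-1}$.

Let $Y_L$ denote the counts in $[-\ell,LP+\ell)$. By conditional independence and the Gaussian maximum entropy bound,
$$(LP+2\ell)H\ge I(x_1,\dots,x_L;Y_L\mid Z)\ge\sum_{k=1}^LI(x_k;Y_L\mid Z)\ge\frac L2\log\big(\sigma^2e_\ell^{-1}+\rho^2\big).$$
Let $L\to\infty$ and then $\ell\to\infty$. $\square$

**Import:** For sparse codes the last term of (11) vanishes. Letting $\sigma\to0$ then bounds the signal-to-noise ratio $\mathcal E_\beta^{-1}-1$ by $W_\beta$. Shannon's bound limits the *logarithm* of this ratio by the bit budget. With fixed thresholds, the budget limits the ratio itself.

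The matching construction needs a second-moment form of the classical fact that high upcrossings are nearly Poisson [15].

**Lemma 8:** Let $V$ be a centred stationary Gaussian process of variance one, with a smooth, compactly supported spectral density. Let $r$ and $r_2(t)$ be the one-point and two-point intensities of its upcrossings of $C$. Then $\int|r_2(t)-r^2|\,dt=o(r)$ as $C\to\infty$.

**Proof:** Let $\varrho$ be the covariance function of $V$. The two-point Rice formula [14] reads
$$r_2(t)=\frac{e^{-C^2/(1+\varrho(t))}}{2\pi\sqrt{1-\varrho(t)^2}}\ \mathbb E\big[V'(0)_+V'(t)_+\mid V(0)=V(t)=C\big].$$
We have $x_+y_+\le(x+y)^2/4$. By reflection, $V'(0)+V'(t)$ has conditional mean zero. Its conditional variance is at most that of $V'(0)+V'(t)-2(V(t)-V(0))/t$, which is $O(t^4)$. On any bounded interval, therefore,
$$r_2(t)/r=O\big(e^{-C^2(1-\varrho(t))/4}\big).$$
Dominated convergence handles this part of the integral.

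Let $A(t)$ be the cross-covariance matrix of $(V,V'/\lambda)$ at times $0$ and $t$. It is integrable, and $\|A(t)\|\le0.1$ outside a bounded interval. There $r_2(t)=\Psi(A(t))$, where
$$\Psi(A)=\lambda^2\iint x_+x'_+\,p_A(C,x,C,x')\,dx\,dx' \tag{12}$$
and $p_A$ is the centred Gaussian density with covariance $\left(\begin{smallmatrix}I&A\\A^T&I\end{smallmatrix}\right)$. We have $\Psi(0)=r^2$. For $\|A\|\le0.1$, differentiation gives $|\nabla\Psi|=O(C^2e^{-C^2/1.1})=o(r)$. This handles the rest. $\square$

**Proof of the Theorem:** For (i), take $P=\beta=2$ and $\sigma^2=1/(1+b)$ in (11). By (10), the right side is at most
$$2+4R\log\frac{108(1+R^{-1/2})}{\tau}\le c+4R\log(1/\tau).$$
So $\mathcal E_2^{-1}\le c\,\tau^{-4R}(1+b)$, and (2) gives the claim.

*Lower bound in (ii).* Take any sequence of ensembles. Every subsequence has a further subsequence along which $W_\beta$ and $\mathcal E_\beta$ converge for all $P$ and $\beta$. Let $\omega^P$ be the step function whose values are the limits of the $W_\beta$. Then $\int\omega^P\le b_*$. Pass to the limit in (11) and then let $\sigma\to0$. This gives $\lim\mathcal E_\beta\ge1/(1+\omega^P)$ on $I_\beta$ for $\beta\ge2$. By continuity of $S$,
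$$\liminf D\ge\int\frac S{1+\omega^P}-o(1)\ge D^*(b_*)-o(1)\qquad(P\to\infty). \tag{13}$$

*Upper bound in (ii).* Let $v$ and $g$ be smooth, real, even functions supported in $(-\frac12,\frac12)$, with $\int v^2=1$. Obtain $V^j$ from $\xi$ by the transfer function $v(f)e^{i\Theta_jf^3}$, $1\le j\le n$. All the $V^j$ have the same law. Choose a common threshold $C>0$ giving rate $r=R/n$. Then $C\to\infty$ and $RC^2\to b_*$.

Let $\kappa_j$ have Fourier transform $g(f)e^{i\Theta_jf^3}/(RC)$, and let $\bar\kappa_j$ be its average over each bin. Averaging increases no $L^p$ norm, and $\|\bar\kappa_j-\kappa_j\|_2\le\pi\tau\|\kappa_j\|_2$. With $N_j$ the counting measure of the spikes, estimate $X(0)$ by $\sum_jF_j$, where
$$F_j=\int\bar\kappa_j\,(dN_j-r\,dt).$$
By Rice's formula, the orthogonal projection of $F_j$ on the linear functionals of $\xi$ is
$$L_j=r\int\bar\kappa_j\Big(CV^j+\frac{\sqrt{\pi/2}}{\lambda}(V^j)'\Big)dt .$$
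Up to $O(\tau+1/C)$ in $L^2$, the sum $\sum_jL_j$ is the value at $0$ of $\xi$ filtered by $gv$. Hence
$$\mathbb E\Big(X(0)-\sum_jL_j\Big)^2\to\int(\sqrt S-gv)^2 .$$

The remainders $F_j-L_j$ are orthogonal to this error. By Lemma 8,
$$\sum_j\mathbb E(F_j-L_j)^2\le\sum_j\mathbb EF_j^2\le(1+o(1))\frac{nr}{(RC)^2}\int g^2\to\frac1{b_*}\int g^2 .$$

For $j<l$, let $A_{jl}(t)$ be the cross-covariance matrix of the two potentials and their normalized derivatives. By Plancherel's theorem, $\int\|A_{jl}\|^2$ is bounded independently of the $\Theta$'s. By van der Corput's lemma, $\sup_t\|A_{jl}(t)\|$ and $\|\kappa_l\|_\infty$ tend to zero as $\Theta_l\to\infty$ with $\Theta_j$ fixed.

The joint intensity of the two spike trains is $\Psi(A_{jl})$, with $\Psi$ as in (12). Put $\gamma=(C,\sqrt{\pi/2})^T$. For fixed $C$, Taylor expansion gives
$$\Psi(A)=r^2+r^2\gamma^TA\gamma+O(\|A\|^2).$$
The linear term produces exactly $\mathbb EL_jL_l$. Therefore
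$$\mathbb E(F_j-L_j)(F_l-L_l)=O\big(\|\kappa_j\|_1\|\kappa_l\|_\infty\big).$$
For each $(R,n,\tau)$, choose $\Theta_1,\Theta_2,\dots$ successively so large that the sum of these cross terms is negligible.

The limiting error is thus at most $\int\big[(\sqrt S-gv)^2+g^2/b_*\big]$. Its infimum over $g$ is $\int S/(1+b_*v^2)$, and the infimum of that over $v$ is $D^*(b_*)$.

Finally we pass to compactly supported kernels. Approximate the estimate in $L^2$ by a bounded function of finitely many counts. Apply Lemma 2, adjusting the thresholds to keep the rates equal to $R/n$. Almost surely there is no tangency and no crossing at a bin edge. So these counts are unchanged with probability tending to one. $\square$

## 6 Kernel Adaptation

It is argued in [6], following Barlow [16], that kernels must adapt to the statistics of the input. For fixed thresholds and Gaussian inputs, the previous section determines the required adaptation.

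**Kernel Adaptation Theorem:** In the sparse limit, suppose a sequence of fixed-threshold ensembles has $D\to D^*(b_*)$. Then the measures $W(f)\,df$ converge weakly to $\big(\sqrt{S(f)/\theta}-1\big)_+df$, with $\theta$ as in (9).

**Proof:** From any subsequence, extract a further one as in (13). Then $\int S/(1+\omega^P)\to D^*(b_*)$ as $P\to\infty$.

Put $h_f(x)=S(f)/(1+x)+\theta x$. On $x\ge0$ this function is minimized at $\omega^*(f)$. Its second derivative is bounded below on bounded sets, uniformly in $f$. Hence there is $\kappa>0$ with
$$h_f(x)-h_f(\omega^*(f))\ge\kappa\min\big(|x-\omega^*(f)|,\ |x-\omega^*(f)|^2\big).$$
Since $\int\omega^P\le b_*=\int\omega^*$, we have
$$\int\big[h_f(\omega^P)-h_f(\omega^*)\big]df\le\int\frac{S}{1+\omega^P}-D^*(b_*)\to0 .$$
So $\omega^P\to\omega^*$ in $L^1$.

The measures $W\,df$ are even and have bounded mass. Their masses on the bands $I_\beta$ converge to those of $\omega^P df$. Testing against a uniformly continuous function and letting $P\to\infty$ proves the claim. $\square$

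**Import:** With unit-variance potentials, $u_j=|\hat K^j|^2S$. The weighted kernel power $\sum_jr_jC_j^2|\hat K^j|^2$ must therefore converge weakly to $\big((\theta S)^{-1/2}-S^{-1}\big)_+$. Weak frequencies are ignored, and strong ones are whitened only halfway. This is the classical allocation for linear transmission over a noisy channel [17]. Here it arises for noiseless neurons and an unrestricted decoder.

## 7 Conclusion

For bandlimited Gaussian signals, uncoupled convolve-then-threshold neurons approach the Shannon exponent as the code becomes sparse. This depends on the ahp. With fixed thresholds and binned spike times, the error decays at best as the reciprocal of the bit budget.

These are coding theorems, and the construction is not proposed as a practical or biological circuit. It uses noiseless potentials with a large dynamic range, a refractory period comparable to the interspike interval, very long kernels, and a nonlinear decoder. We have not shown that the minimum-energy decoder of [6] attains the same exponent. The lower bounds concern binned spike times and do not cover infinitely precise ones. The exact exponent at fixed $R$ remains open, as does the need for the factor $(1+b)^4$.
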